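# The Dimension Limit of Scale-Invariant Two-Sample Mean Tests Based on $k$ Marginal Sample Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized component test seeks to accommodate a larger dimension $p$ by using more sample moments in its centering. We determine how far this can be taken by any test that sees only the first $k$ sample moments of each component and is invariant to the location and scale of each. We assume subexponential, strongly mixing components, two sample sizes of order $n$, and polynomially growing $p$. The usual detection rate for dense alternatives is attained when $p=O(n^{N+1})$, where $N=\lfloor k/2\rfloor\lfloor (k-2)/4\rfloor$. No such test attains it when $p/n^{3k^2-2k+4}\to\infty$. The critical exponent is therefore finite for every $k$ and is of exact order $k^2$. By contrast, for $k\ge4$, a centering computed only from within-sample central moments of order at most $k$ cannot be uniformly valid beyond $p$ of order $n^{2\lfloor k/2\rfloor}$. For the five moments used by the generalized component test, this limit is $n^4$.

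**Keywords:** large $p$; Bayesian bootstrap; bias correction; minimax lower bound; scale invariance

## 1 Introduction

When many variables are compared between two populations, each is commonly studentized so that the conclusion does not depend on its units. Studentization introduces a small bias into each component. These biases add up over the components and eventually exceed the standard deviation of the test statistic. Higher sample moments can be used to reduce them, and we ask how large a dimension a given number of moments can support.

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent random samples in $\mathbb R^p$. Throughout, $m/n$ is bounded away from zero and infinity. Component $j$ has means $\mu_{1j},\mu_{2j}$, variances $\sigma_{1j}^2,\sigma_{2j}^2$, and unbiased sample variances $s_j^2,\vartheta_j^2$. Put
$$D_j=\bar X_j-\bar Y_j,\qquad \hat v_j=s_j^2+\frac nm\vartheta_j^2,\qquad t_j=\frac{\sqrt n D_j}{\hat v_j^{1/2}},$$
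$$v_j=\sigma_{1j}^2+\frac nm\sigma_{2j}^2,\qquad \theta_j=\frac{\sqrt n(\mu_{1j}-\mu_{2j})}{v_j^{1/2}}.$$
The null hypothesis is $H_0:\theta=0$. For independent normal components with known variances, uniformly consistent testing is possible exactly when $\|\theta\|^2/\sqrt p\to\infty$ (Baraud, 2002). This rate is our benchmark.

Gregory et al. (2015) based their generalized component test (GCT) on $\sqrt p\,(T_n-\hat\xi_n)$, where $T_n=p^{-1}\sum_jt_j^2$. They proposed $\hat\xi_n=1$ for $p=o(n^2)$, a correction using three moments for $p=o(n^4)$, and one using five moments for $p=o(n^6)$. Related statistics allow $p=o(n^2)$ (Srivastava et al., 2013) and $p=o(n^3)$ (Feng et al., 2015). Hu et al. (2019) reached every polynomial order for normal data with a common covariance matrix.

Without normality, two standard constructions remove the null bias entirely. The statistic of Chen & Qin (2010) needs only two moments per component, but is not scale-invariant. That of Feng & Sun (2015), which builds on the leave-out idea of Park & Ayyala (2013), is invariant but needs the individual observations. For maxima of $t$-statistics, Jirak & Peer (2027) obtained higher-order calibration from short summaries. Hoeffding (1977) described the unbiased estimators of zero under a moment constraint when the whole sample is available. We know of no earlier result that bounds the attainable dimension for an arbitrary number of sample moments.

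The sequence $n^2,n^4,n^6$ suggests that the exponent grows linearly with the number of moments. We show that it is at most linear for centerings of the kind used by the GCT, but quadratic for the best invariant test using the same moments. Section 2 constructs the statistic. Section 3 states the conditions and results, Section 4 concludes, and the Appendix contains the proofs.

## 2 Test Statistic

Fix $k\ge2$. The *residual moments* of component $j$ are
$$u_{lj}=n^{-1}\sum_i(X_{ij}-\bar X_j)^l,\qquad u'_{lj}=m^{-1}\sum_i(Y_{ij}-\bar Y_j)^l,\qquad 2\le l\le k.$$
Let $M_j$ consist of $t_j$ and all the ratios $u_{lj}/\hat v_j^{l/2}$ and $u'_{lj}/\hat v_j^{l/2}$. Ratios with $\hat v_j=0$ are set to zero.

A **$k$-moment test** is any test, possibly randomized, that depends on the data only through $M_1,\dots,M_p$. When $\hat v_j>0$, the vector $M_j$ determines the first $k$ moments of both samples up to a common change of location and scale. Such a test may combine the components in any way, including through the lag-window variance estimator of the GCT. It may not use sample covariances between different components.

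We now construct a statistic for one component and omit the subscript $j$. Set
$$d=\lfloor k/2\rfloor,\qquad r=\lfloor (k-2)/4\rfloor,\qquad N=dr.$$
For $\iota=(i_1,i_2,i_3,i_4)$ with $i_1\ne i_2$ and $i_3\ne i_4$, delete $X_{i_1},X_{i_2},Y_{i_3},Y_{i_4}$. Let $B_\iota$ be the difference of the weighted means of the two remaining samples, with independent Dirichlet$(1,\dots,1)$ weights. This is the Bayesian bootstrap of Rubin (1981). Let $B'_\iota$ be an independent replicate, and let $E^*$ denote expectation over the weights. Define
$$\Gamma_\iota(c)=\sum_{a=0}^d(-1)^a\binom da c^{\,d-a}\,\frac{a!\,n^a}{(2a)!}\,E^*(B_\iota-B'_\iota)^{2a},\tag{1}$$
$$U(c)=n\ \operatorname*{ave}_{\iota}\ (X_{i_1}-Y_{i_3})(X_{i_2}-Y_{i_4})\,\Gamma_\iota(c)^r,\tag{2}$$
where ave is the average over all $\iota$. Then $U$ is a polynomial in $c$ of degree at most $N$. The component statistic is
$$g=(N+1)\int_{\hat v}^\infty U(c)\,c^{-N-2}\,dc,\tag{3}$$
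with $g=0$ if $\hat v=0$.

Although (2) involves deleted observations, Lemma 1 shows that $g_j$ is a function of $M_j$. The test statistic is $\sum_jg_j$. Equivalently, $T_n$ is centered at
$$\hat\xi_n^{(k)}=T_n-p^{-1}\sum_jg_j.\tag{4}$$
For $k\le5$ we have $r=0$ and $g_j=t_j^2-1$ whenever $\hat v_j>0$, which gives the numerator of the moderate-$p$ GCT.

## 3 Main Results

Fix $K\ge50$. Let $\alpha(h)$ denote the strong mixing coefficients of the sequence of data columns $(X_{1j},\dots,X_{nj},Y_{1j},\dots,Y_{mj})$, $j=1,\dots,p$. We consider all distributions that satisfy the following.

**(C.1)** The variances are positive, and for every $j$,
$$E\exp\{|X_{1j}-\mu_{1j}|/(K\sigma_{1j})\}\le2,\qquad E\exp\{|Y_{1j}-\mu_{2j}|/(K\sigma_{2j})\}\le2.$$

**(C.2)** $\sum_{h\ge1}\alpha(h)^{1/2}\le K$.

In all statements $k$ is fixed, $n,p\to\infty$, and $p$ is bounded by some power of $n$. The risk of a test $\varphi$ at separation $\rho$ is
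$$\mathcal R(\varphi,\rho)=\sup_{\theta=0}E\varphi+\sup_{\|\theta\|^2\ge\rho}E(1-\varphi),$$
with both suprema taken under (C.1)–(C.2).

**Theorem 1.** *Uniformly under (C.1)–(C.2),*
$$\sum_{j=1}^pg_j=\|\theta\|^2\{1+O_P(n^{-1/2})\}+O_P\big(\sqrt p+\|\theta\|+p\,n^{-(N+1)/2}\big).\tag{5}$$
*If in addition $H_0$ holds, $\max_jEt_j^{16}=O(1)$, and $p=o(n^{N+1})$, then*
$$\sqrt p\,\big(\hat\xi_n^{(k)}-ET_n\big)\to0\quad\text{in probability}.\tag{6}$$

**Remark 1.** Under the conditions for (6), any central limit theorem for $\sqrt p\,(T_n-ET_n)$ also holds with the estimated centering (4).

The next result applies to all $k$-moment tests, whatever their form.

**Theorem 2.** *There is a constant $c>0$ such that every sequence of $k$-moment tests satisfies*
$$\liminf_{n\to\infty}\ \mathcal R\big(\varphi_n,\ c\,p\,n^{-(3k^2-2k+4)/2}\big)\ge1.$$
*This remains true if the components are required to be independent, with densities supported in $[-3,3]$ and bounded by $2$.*

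Call a dimension sequence *attainable* if, for every $R_n\to\infty$, some $k$-moment tests have $\mathcal R(\varphi_n,R_n\sqrt p)\to0$. Let $\beta_k$ be the supremum of those $\beta>0$ for which $p=\lfloor n^\beta\rfloor$ is attainable.

**Corollary 1.** *For every $k\ge2$,*
$$\Big\lfloor\frac k2\Big\rfloor\Big\lfloor\frac{k-2}4\Big\rfloor+1\ \le\ \beta_k\ \le\ 3k^2-2k+4.$$

Indeed, if $p=O(n^{N+1})$, then by (5) it suffices to reject when $\sum_jg_j>R_n\sqrt p/2$. If $p/n^{3k^2-2k+4}\to\infty$, the separation in Theorem 2 is a diverging multiple of $\sqrt p$.

### 3.1 Technical Details

The quadratic exponent in Theorem 1 comes from two properties of $\Gamma_\iota(c)$. It behaves like $(c-v)^d$, being of relative size $n^{-d/2}$ when $c$ is within sampling error of $v$. Yet, when expressed through full-sample moments, it has degree only two in each deleted observation, however large $d$ is. We can therefore multiply about $k/4$ copies without requiring further moments, and each copy reduces the bias by a factor of about $n^{-k/4}$.

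For Theorem 2, consider a bounded function of $k$ sample moments whose expectation is nearly zero throughout the null. We show that under a small mean difference its expectation is nearly a polynomial in the scale of the data. Scale invariance requires negative powers of the scale instead, so the response to the mean difference must itself be small. The exponent comes from a degree bound for a determinantal ideal.

### 3.2 Centering by Residual Moments

The large-$p$ GCT estimates $ET_n$ from residual moments alone, whereas (4) also uses the differences $D_j$. This distinction changes the order of the exponent.

**Theorem 3.** *Let $k\ge4$, and suppose that $p/n^{2\lfloor k/2\rfloor}\to\infty$. There is a constant $c>0$ such that, for any function $\hat\xi_n$ of $\{u_{lj},u'_{lj}:2\le l\le k,\ j\le p\}$,*
$$\liminf_{n\to\infty}\ \sup_{\theta=0}P\big(|T_n-\hat\xi_n|\ge c\,n^{-\lfloor k/2\rfloor}\big)\ge\tfrac12.$$
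*In particular, $\sqrt p\,(T_n-\hat\xi_n)$ is not tight along some sequence of null distributions. The distributions may be restricted as in Theorem 2. The result also holds if the sample variances use divisors $n$ and $m$.*

**Remark 2.** Take $k=5$. The limit theorem of Gregory et al. (2015) for $p=o(n^6)$ is stated with population moments, and Theorem 3 does not concern that statement. It does show that the plug-in centering is not uniformly valid when $p/n^4\to\infty$, and that no other function of the same residual moments repairs it.

For every $k\ge10$ we have $N+1>2\lfloor k/2\rfloor$. For those $k$, (4) works in dimensions where every centering by residual moments fails.

## 4 Conclusions

Under (C.1)–(C.2), the first $k$ marginal sample moments support invariant testing at the benchmark rate up to a polynomial dimension whose exponent is of order $k^2$. No fixed number of these moments suffices in all polynomial dimensions. Estimating the mean of $T_n$ from residual moments gives at most a linear exponent.

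We have determined the order of $\beta_k$ but not its value. The leading constants in Corollary 1 are $1/8$ and $3$. The construction is designed for large $k$, and for small $k$ the range in Theorem 1 is narrower than ranges already available. In particular, we do not decide whether a five-moment test of another form reaches $p=n^6$.

## Appendix: Proofs of main results

Constants may depend on $k$, $K$, the bounds on $m/n$, and the power of $n$ that bounds $p$. We write $[z^l]$ for the coefficient of $z^l$, and $(n)_q=n(n-1)\cdots(n-q+1)$. A polynomial is called *bounded* if its degree and coefficients are bounded by constants.

**Proof 1 (Proof of Theorem 1).** Fix a component and rescale it so that $v=1$. Write $V=O_*(a)$ if $\|V\|_q\le C_qa$ for every finite $q$.

Let $Z$ be the vector with entries
$$n^{-1/2}\sum_i\{(X_i-\mu_1)^l-E(X_1-\mu_1)^l\},\qquad n^{-1/2}\sum_i\{(Y_i-\mu_2)^l-E(Y_1-\mu_2)^l\},$$
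for $1\le l\le k$. Let $Z_\iota$ be the same vector with the four deleted observations omitted from the sums. Both are $O_*(1)$ by (C.1). Lemma 2 below gives bounded polynomials $\Pi_b$, with $\Pi_0=1$, such that
$$\Gamma_\iota(c)^r=\sum_{b=0}^Nn^{-b/2}\,\Pi_b(Z_\iota)\,(c-1)^{N-b}.\tag{A.1}$$
Thus $U(c)=\sum_bn^{-b/2}V_b(c-1)^{N-b}$, where
$$V_b=n\operatorname*{ave}_\iota(X_{i_1}-Y_{i_3})(X_{i_2}-Y_{i_4})\Pi_b(Z_\iota),\qquad V_0=nD^2-\hat v.$$
The deleted observations are independent of $Z_\iota$, so $EV_b=\theta^2E\Pi_b(Z_\iota)$.

We claim that $V_b=O_*(1+\theta^2)$. Write $Z_\iota=Z-n^{-1/2}(\zeta_{i_1i_3}+\zeta_{i_2i_4})$, where $\zeta_{ii'}=O_*(1)$ depends only on $(X_i,Y_{i'})$. Then
$$\Pi_b(Z_\iota)=\Pi_b(Z)-n^{-1/2}\nabla\Pi_b(Z)\cdot(\zeta_{i_1i_3}+\zeta_{i_2i_4})+O_*(n^{-1}).$$
The first term contributes $V_0\Pi_b(Z)=O_*(1+\theta^2)$ to $V_b$, and the remainder contributes the same order. In the term containing $\zeta_{i_1i_3}$, average first over $(i_2,i_4)$. This replaces $X_{i_2}-Y_{i_4}$ by a difference of means of $n-1$ and $m-1$ observations, which is $O_*\{n^{-1/2}(1+|\theta|)\}$. The term is therefore $O_*(1+\theta^2)$. The other term is symmetric, and the claim follows.

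Let $g^\circ$ be (3) with the lower limit $\hat v$ replaced by $v=1$. The beta integral gives
$$g^\circ=\sum_{b=0}^N\binom Nb^{-1}n^{-b/2}V_b=V_0+O_*\{n^{-1/2}(1+\theta^2)\}.\tag{A.2}$$
Since $V_0-\theta^2=O_*(1+|\theta|)$,
$$Eg^\circ=\theta^2\{1+O(n^{-1/2})\},\qquad \|g^\circ-Eg^\circ\|_4\le C(1+|\theta|+n^{-1/2}\theta^2).\tag{A.3}$$
Also $\hat v-1=O_*(n^{-1/2})$. The event $\mathcal E=\{\hat v\ge1/2\}$ therefore fails with probability smaller than any power of $n^{-1}$, and
$$|g-g^\circ|\,1_{\mathcal E}\le C\sum_bn^{-b/2}|V_b|\,|\hat v-1|^{N-b+1}=O_*\{n^{-(N+1)/2}(1+\theta^2)\}.$$
With probability tending to one, $\mathcal E$ holds for all components. Hence
$$\sum_j|g_j-g_j^\circ|=O_P\{n^{-(N+1)/2}(p+\|\theta\|^2)\}.\tag{A.4}$$

If $f_j$ is a function of column $j$, the inequality of Davydov (1968) states that $|\operatorname{Cov}(f_j,f_{j+h})|\le C\alpha(h)^{1/2}\|f_j\|_4\|f_{j+h}\|_4$. By (C.2),
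$$\operatorname{Var}\Big(\sum_jf_j\Big)\le C\sum_j\|f_j\|_4^2.\tag{A.5}$$
With (A.3), this gives $\operatorname{Var}(\sum_jg_j^\circ)\le C(p+\|\theta\|^2+\|\theta\|^4/n)$. Together with the mean in (A.3) and with (A.4), this proves (5).

Under $H_0$ we have $Eg^\circ=0$. On $\mathcal E$, $t^2-1=V_0/\hat v$. Using (A.2) on $\mathcal E$, and Hölder's inequality with $Et^{16}=O(1)$ on its complement, gives $\|t^2-1-g^\circ\|_4\le Cn^{-1/2}$. By (A.5),
$$p^{-1/2}\sum_j(t_j^2-Et_j^2-g_j^\circ)=O_P(n^{-1/2}).$$
Now (A.4) proves (6). ∎

**Lemma 1.** *The statistic $g$ is a function of $M$.*

**Proof 2 (Proof of Lemma 1).** Define the complete symmetric polynomials by $\sum_lh_l(x)z^l=\prod_i(1-x_iz)^{-1}$. Each $h_l$ is a polynomial in the first $l$ power sums. For Dirichlet$(1,\dots,1)$ weights $w_i$ on $n'$ points,
$$E^*\Big(\sum_iw_ix_i\Big)^l=\frac{l!\,h_l(x)}{n'(n'+1)\cdots(n'+l-1)}.\tag{A.6}$$
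Deleting $X_{i_1}$ and $X_{i_2}$ changes $h_l$ to
$$h_l-(X_{i_1}+X_{i_2})h_{l-1}+X_{i_1}X_{i_2}h_{l-2},$$
which is affine in each deleted observation.

Expand $(B_\iota-B'_\iota)^{2a}$ and apply (A.6). Each term contains at most two factors $h_l$ from each sample, with $l\le2d\le k$. The summand in (2) is thus a polynomial of degree at most $2r+1$ in each deleted observation. Its coefficients depend only on $c$ and the first $k$ power sums of the full samples. Finally,
$$\sum_{i_1\ne i_2}X_{i_1}^aX_{i_2}^b=\sum_iX_i^a\sum_iX_i^b-\sum_iX_i^{a+b},$$
where $a+b\le4r+2\le k$, and similarly for $Y$. Hence $g$ is a function of the first $k$ power sums of each sample.

A common shift leaves (1)–(3) unchanged. Multiplying the data by $\lambda>0$ changes $U(c)$ to $\lambda^{2N+2}U(c/\lambda^2)$ and $\hat v$ to $\lambda^2\hat v$, which also leaves $g$ unchanged. ∎

**Lemma 2.** *If $v=1$, the expansion (A.1) holds.*

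**Proof 3 (Proof of Lemma 2).** Work with power series in $z$ modulo $z^{2d+1}$. In this proof $u_l,u'_l$ are the residual moments of the retained samples, which have sizes $n'=n-2$ and $m'=m-2$. Call a series *tame* if its coefficient of $z^l$ is $n^{-l/4}$ times a bounded polynomial in these moments. Sums and products of tame series are tame. So are their images under $z\,d/dz$, and the exponentials of tame series with zero constant term.

For the retained $X$ sample $x$, put
$$H(z)=E^*\exp\Big\{z\sqrt n\sum_iw_i(x_i-\bar x)\Big\},\qquad \Psi(z)=\sum_{l\ge2}\frac{n'u_l}{l}\Big(\frac{z\sqrt n}{n'}\Big)^l.$$
By (A.6), $[z^l]H=\omega_l\,[z^l]e^\Psi$, where
$$\omega_l=\prod_{i=0}^{l-1}(1+i/n')^{-1}=\sum_{e=0}^d(-n')^{-e}h_e(0,1,\dots,l-1)+O(n^{-d}).$$
The quantity $h_e(0,\dots,l-1)$ is a polynomial in $l$ of degree at most $2e$. This follows by induction on $e$, because its forward difference is $l\,h_{e-1}(0,\dots,l)$. Hence $\omega_l=\Omega(l/\sqrt n)+O(n^{-d})$ for $l\le2d$, with $\Omega$ a bounded polynomial. Up to a tame error, therefore,
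$$e^{-\Psi}H=e^{-\Psi}\,\Omega\Big(n^{-1/2}z\frac d{dz}\Big)e^\Psi=\Omega\Big(n^{-1/2}z\frac d{dz}+n^{-1/2}z\Psi'\Big)1.$$
The series $n^{-1/2}z\Psi'$ is tame, since $(1-l)/2\le-l/4$ for $l\ge2$. So $e^{-\Psi}H$ is tame.

The series $\Psi(z)+\Psi(-z)-(n/n')u_2z^2$ has only terms with $l\ge4$. It is tame because $1-l/2\le-l/4$ for such $l$. Apply the same argument to $Y$, and put $\tilde v=(n/n')u_2+(n/m')u'_2$. It follows that
$$e^{-\tilde vz^2}E^*e^{z\sqrt n(B_\iota-B'_\iota)}$$
is tame, with constant term $1$. By (1),
$$\Gamma_\iota(c)=(-1)^dd!\,[z^{2d}]\,e^{-cz^2}E^*e^{z\sqrt n(B_\iota-B'_\iota)}=\sum_{b=0}^dn^{-b/2}\tilde\Pi_b\,(c-\tilde v)^{d-b},$$
where the $\tilde\Pi_b$ are bounded polynomials in $u_l,u'_l$ and $\tilde\Pi_0=1$.

Each of $u_l$, $u'_l$ and $\sqrt n(\tilde v-1)$ is a bounded polynomial in $Z_\iota$. Expanding in powers of $c-1$ and taking the $r$th power gives (A.1). ∎

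The lower bounds use Le Cam's comparison of two mixtures. In Theorem 2 the mixtures are obtained by duality, an idea used for functional estimation by Lepski et al. (1999). Fix an integer $L>d+2$ with $pn^{1-L}\to0$, and put
$$W=3k^2-2k,\qquad s=\lfloor W/2\rfloor+1.$$
We use the following laws on $[-3,3]$.

- $\mathcal Q$ is the convex set of laws with density at most $1$, and at least $1/4$ on $[-1/2,1/2]$.
- $\mathcal P_0$ is the set of mean-zero laws with density at most $2$, and at least $1/5$ on $[-1/2,1/2]$.
- $P_{\delta,\lambda}\in\mathcal Q$ is uniform on $[\delta-\lambda,\delta+\lambda]$, for $|\delta|\le1/2$ and $1\le\lambda\le2$.

Laws in $\mathcal P_0$ have variance at least $1/60$. They satisfy (C.1), as do the $P_{\delta,\lambda}$. For a signed measure, $\|\cdot\|$ is the total variation norm.

**Proof 4 (Proof of Theorem 2).** Consider one component. Let $f$ be a measurable function of $M$ with $|f|\le1$, and put
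$$\epsilon=n^{-L}+\sup_{P,P'\in\mathcal P_0}|E_{P,P'}f|,\qquad \delta_0=1/(n+m).$$
Let $\Phi(\delta,\lambda,\kappa)$ be the expectation of $f$ under the pair $(P_{\delta,\lambda},P_{0,\kappa})$. By location invariance it is also the expectation under $(P_{0,\lambda},P_{-\delta,\kappa})$. Write $\psi(x)=\Phi(x\delta_0,1,1)$.

We may apply Lemma 5 below to either sample after integrating out the other. Part (a) gives
$$\psi(x)=\sum_{a=0}^{2kL}\psi_ax^a+O(n^{-L}),\qquad|x|\le1.\tag{A.7}$$
By part (b), $\Phi(\delta_0,\lambda,\kappa)$ is within $Cn^s\epsilon$ of a polynomial of degree at most $2kL$ in either of $\lambda,\kappa\in[1,2]$ when the other is fixed. Lagrange interpolation in $\kappa$ at $2kL+1$ fixed nodes shows that it is within $Cn^s\epsilon$ of a polynomial of degree at most $2kL$ in each variable.

Scale invariance gives $\Phi(\delta_0,\lambda,\lambda)=\psi(1/\lambda)$. So $\sum_a\psi_a\lambda^{-a}$ is within $Cn^s\epsilon$ of a polynomial in $\lambda$ of degree at most $4kL$. The functions $\lambda^a$, $-2kL\le a\le4kL$, are linearly independent on $[1,2]$. Therefore $|\psi_a|\le Cn^s\epsilon$ for every $a\ge1$.

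Take $x_0^2=c_0n^{-s}$, with $c_0$ a sufficiently small constant not depending on $f$. The odd terms in (A.7) cancel between $x_0$ and $-x_0$, and $\psi(0)$ is a null expectation. Thus
$$\Big|\frac{\psi(x_0)+\psi(-x_0)}2\Big|\le2\sup_{P,P'\in\mathcal P_0}|E_{P,P'}f|+Cn^{-L}.\tag{A.8}$$

Let $\mathcal L_1$ be the equal mixture of the laws of $M$ under the two pairs $(P_{\pm x_0\delta_0,1},P_{0,1})$. Let $\mathcal K$ be the convex hull of the laws of $M$ under $\mathcal P_0^2$ and their negatives. All these measures are dominated by the law of $M$ for uniform observations on $[-3,3]$. Since (A.8) holds for every $|f|\le1$, the Hahn–Banach theorem in $L^1$ shows that $\mathcal L_1$ is within $Cn^{-L}$ of $2\mathcal K$.

Hence there are finite nonnegative combinations $\mathcal L^+,\mathcal L^-$ of null laws, with combined mass at most $2$, such that
$$\|\mathcal L_1+\mathcal L^--\mathcal L^+\|\le Cn^{-L}.$$
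Normalize $\mathcal L^+$ and $\mathcal L_1+\mathcal L^-$. This gives two priors on pairs of distributions under which the laws of $M$ differ by $O(n^{-L})$. The first is supported on the null. The second gives probability at least $1/3$ to the two alternatives, for which $\theta^2\ge cn^{-s-1}$.

Draw the distributions of $p$ independent components independently from either prior. The two laws of $(M_1,\dots,M_p)$ differ by $O(pn^{-L})=o(1)$. Under the second prior, $\|\theta\|^2\ge cpn^{-s-1}/4$ with probability tending to one. Since $s+1\le(W+4)/2$, the theorem follows. ∎

For indeterminates $\tau=(\tau_1,\dots,\tau_k)$, write
$$Q(x)=\sum_{l=1}^k\tau_lx^l,\qquad e^{Q(x)}=\sum_{j\ge0}b_j(\tau)x^j.$$
Give $\tau_l$ *weight* $l$, so that $b_j$ is homogeneous of weight $j$. The word *degree* keeps its ordinary meaning. The next proof obtains a degree bound from the Eagon–Northcott complex, a method familiar from Gruson et al. (1983).

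**Lemma 3.** *Every monomial in $\tau$ of weight greater than $W$ is a polynomial in $b_2,b_3,\dots$.*

**Proof 5 (Proof of Lemma 3).** Let $A=\mathbb R[\tau]$ and $A_0=\mathbb R[b_2,b_3,\dots]$. Differentiating $e^Q$ gives
$$jb_j=\sum_{l=1}^{\min(j,k)}l\,\tau_l\,b_{j-l}.\tag{A.9}$$
It follows that $b_1=\tau_1,b_2,\dots,b_k$ generate $A$, so $A=A_0[\tau_1]$. Equation (A.9) with $j=l+1$ shows that $\tau_1\tau_l\in A_0+\sum_iA_0\tau_i$ for each $l\le k$. This $A_0$-module is thus closed under multiplication by $\tau_1$, and
$$A=A_0+\sum_{l=1}^kA_0\tau_l.\tag{A.10}$$

Consider the $k\times(2k-1)$ matrix $(b_{j-l})$, with rows $1\le l\le k$ and columns $k+2\le j\le3k$. Its entries lie in $A_0$. For any maximal minor $\Delta$, Cramer's rule applied to (A.9) gives $\Delta\tau_l\in A_0$. By (A.10), the ideal $\mathfrak a$ of $A$ generated by these minors is contained in $A_0$.

We next show that the minors have no common complex zero other than $\tau=0$. At such a zero the rows are linearly dependent. This gives a polynomial $B_0\ne0$ of degree at most $k-1$ and a polynomial $B_1$ of degree at most $k$ with
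$$B_0e^Q=B_1+O(x^{3k}).$$
Necessarily $B_1\ne0$. Differentiating and eliminating $e^Q$ yields
$$(B_0'+Q'B_0)B_1-B_0B_1'=O(x^{3k-1}).$$
The left side has degree at most $3k-2$, so it vanishes. The polynomial $Q'=B_1'/B_1-B_0'/B_0$ then tends to zero at infinity, and hence $\tau=0$. Thus $\mathfrak a$ has codimension $k$, and $A/\mathfrak a$ is finite-dimensional.

We use the following theorem of Eagon & Northcott (1962); see also Eisenbud (1995, Theorem A2.10). Suppose the maximal minors of a $k\times q$ matrix over a polynomial ring generate an ideal of codimension $q-k+1$. Then the quotient has a free resolution of length $q-k+1$. For $i\ge1$, its $i$th module has a basis indexed by a set of $k+i-1$ columns and a multiset of $i-1$ rows.

Here $q=2k-1$ and entry $(l,j)$ has weight $j-l$. The resolution is therefore graded. The weight of a basis element is the sum of its column labels, minus the sum of its row labels, minus $k(k+1)/2$. This is largest when $i=k$ and all the row labels equal $1$, where it is
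$$(4k^2-1)-(k-1)-k(k+1)/2=W+k(k+1)/2.$$
So the Hilbert series of $A/\mathfrak a$, multiplied by $\prod_{l=1}^k(1-x^l)$, has degree at most $W+k(k+1)/2$. That series is itself a polynomial, so its degree is at most $W$. Every monomial of larger weight lies in $\mathfrak a\subset A_0$. ∎

We now connect this algebra to expectations for one sample. For a signed measure $\nu$ on $[-3,3]$, let $\eta_j(\nu)=\int x^jd\nu$, and let $\nu^\sharp$ be its image under $x\mapsto(x,\dots,x^k)$. The Laplace transform of $\nu^\sharp$ is the power series
$$\widehat\nu(\tau)=\sum_{j\ge0}\eta_j(\nu)\,b_j(\tau).$$
Write $\equiv$ for equality of all terms of degree less than $2L$. Then $b_j\equiv0$ for $j>2kL$.

For $1\le j\le2kL$, fix a signed measure $\nu_j$ with bounded density on $[-1/2,1/2]$ and with $\eta_i(\nu_j)=1\{i=j\}$ for $0\le i\le2kL$. Thus $\widehat\nu_j\equiv b_j$. By polynomial interpolation, we may also assign to each power series $G$ a signed measure $\omega_G$ on a fixed finite subset of $\mathbb R^k$, with Laplace transform $\equiv G$. We choose $\omega_G$ to be a linear function of the terms of $G$ of degree less than $2L$.

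Given a measurable $f:\mathbb R^k\to[-1,1]$ and $P\in\mathcal Q\cup\mathcal P_0$, define
$$F(P)=\int f\,d(P^\sharp)^{*n},\qquad \Lambda_P(G)=\int f\,d\{\omega_G*(P^\sharp)^{*n}\},$$
$$\langle\pi_1\cdots\pi_q\rangle_P=\int f\,d\{\pi_1^\sharp*\cdots*\pi_q^\sharp*(P^\sharp)^{*(n-q)}\}.$$
In Lemmas 4 and 5, $\epsilon=n^{-L}+\sup_{P\in\mathcal P_0}|F(P)|$, and constants do not depend on $f$.

**Lemma 4.** *(a) Let $P\in\mathcal Q$, let $q$ be fixed, and let $\pi_1,\dots,\pi_q$ be signed measures on $[-3,3]$ with norms $O(1)$. Then*
$$\langle\pi_1\cdots\pi_q\rangle_P=\Lambda_P(\widehat\pi_1\cdots\widehat\pi_q\widehat P^{-q})+O(n^{-L}).$$
*(b) If $P\in\mathcal Q$ has mean zero, then $|\Lambda_P(G)|\le C\epsilon$ for every monomial $G$ of weight greater than $W$.*

**Proof 6 (Proof of Lemma 4).** For (a), we use the standard device of splitting off a smooth component; compare Bally & Caramellino (2016). The map from $k$ observations to their first $k$ power sums has nonzero Jacobian when the observations are distinct. Hence $(P^\sharp)^{*k}\ge c\phi$ for all $P\in\mathcal Q$, where $\phi$ is a fixed probability density. We take $\phi$ to be the square of a smooth compactly supported function, so that it has finite Fisher information.

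The score of $\phi^{*J}$ is a conditional expectation of the average of $J$ independent mean-zero scores. First derivatives of $\phi^{*J}$ therefore have $L^1$ norm at most $CJ^{-1/2}$. For $J\ge2L$, splitting the convolution into $2L$ groups bounds the derivatives of order $2L$ by $CJ^{-L}$.

Suppose $\omega$ has norm $O(1)$, support in a fixed ball, and vanishing moments of order less than $2L$. Taylor's formula gives $\|\omega*\phi^{*J}\|\le C(1+J)^{-L}$. The law $(P^\sharp)^{*(n-q)}$ is a mixture of laws having $\phi^{*J}$ as a convolution factor, with $J\sim\mathrm{Binomial}(\lfloor(n-q)/k\rfloor,c)$. Consequently
$$\|\omega*(P^\sharp)^{*(n-q)}\|\le Cn^{-L}.$$
Apply this to $\omega=\pi_1^\sharp*\cdots*\pi_q^\sharp-\omega_G*(P^\sharp)^{*q}$, with $G=\widehat\pi_1\cdots\widehat\pi_q\widehat P^{-q}$. This proves (a).

For (b), the law $P+\sum_{j\ge2}y_j\nu_j$ belongs to $\mathcal P_0$ for $y$ in a fixed cube about zero. On this cube $F$ is a polynomial in $y$ of degree at most $n$, with absolute value at most $\epsilon$. By Bernstein's inequality, its partial derivatives of fixed order $q$ at zero are $O(n^q\epsilon)$. These derivatives equal $(n)_q\langle\nu_{j_1}\cdots\nu_{j_q}\rangle_P$. Writing $\gamma_j=b_j/\widehat P$, part (a) gives
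$$|\Lambda_P(\gamma_{j_1}\cdots\gamma_{j_q})|\le C_q\epsilon\qquad(q\ge0;\ j_1,\dots,j_q\ge2).$$
Since $P$ has mean zero, $1/\widehat P=1-\sum_{i\ge2}\eta_i(P)\gamma_i$. Hence
$$b_j\equiv\gamma_j\sum_{a<2L}\Big\{\sum_{i=2}^{2kL}\eta_i(P)\gamma_i\Big\}^a.$$
Every fixed polynomial $G$ in $b_2,b_3,\dots$ thus satisfies $|\Lambda_P(G)|\le C\epsilon$. Only finitely many monomials in $\tau$ have degree less than $2L$, so Lemma 3 completes the proof. ∎

**Lemma 5.** *(a) On $|\delta|\le1/n$, the function $F(P_{\delta,1})$ is within $Cn^{-L}$ of a polynomial in $\delta$ of degree at most $2kL$.*

*(b) For each $|\delta|\le1/n$, the function $F(P_{\delta,\lambda})$ is within $Cn^s\epsilon$ of a polynomial in $\lambda\in[1,2]$ of degree at most $2kL$.*

**Proof 7 (Proof of Lemma 5).** Put $\nu=n(P_{\delta,\lambda}-P_{0,\lambda})$ and $\pi=P_{0,\lambda}-P_{0,1}$. Both have norm at most $2$. The series $\widehat\nu$ has no constant term, and every term of $\widehat\pi$ has weight at least $2$.

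Taylor's formula along the segment from $P_{0,\lambda}$ to $P_{\delta,\lambda}$ gives
$$F(P_{\delta,\lambda})=\sum_{a<2L}\binom nan^{-a}\langle\nu^a\rangle_{P_{0,\lambda}}+O(n^{-L}).\tag{A.11}$$
The remainder is bounded by Lemma 4(a), because $\widehat\nu^{2L}\equiv0$. A second Taylor expansion gives
$$\langle\nu^a\rangle_{P_{0,\lambda}}=\sum_{i<s}\binom{n-a}i\langle\nu^a\pi^i\rangle_{P_{0,1}}+\binom{n-a}s\langle\nu^a\pi^s\rangle_{P'},\tag{A.12}$$
for some $P'$ on the segment from $P_{0,1}$ to $P_{0,\lambda}$. This $P'$ lies in $\mathcal Q$ and has mean zero. Every term of $\widehat\nu^a\widehat\pi^s\widehat{P'}^{\,-a-s}$ has weight at least $2s>W$, and its coefficients of degree less than $2L$ are $O(1)$. By both parts of Lemma 4, the last term of (A.12) is $O(n^s\epsilon)$.

Up to $O(n^{-L})$, each remaining bracket equals $\Lambda_{P_{0,1}}(\widehat\nu^a\widehat\pi^i\widehat P_{0,1}^{-a-i})$. This is a polynomial in $(\delta,\lambda)$ of degree at most $2kL$, because $\eta_j(P_{\delta,\lambda})$ has degree $j$ and only terms of weight at most $2kL$ contribute. This proves (b). Taking $\lambda=1$ in (A.11) proves (a). ∎

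**Proof 8 (Proof of Theorem 3).** Let $P_y=P_{0,1}+\sum_{j=1}^{2kL}y_j\nu_j$, with $y$ in a small fixed cube about zero. This law belongs to $\mathcal Q$ and has mean $y_1$, and its centered version belongs to $\mathcal P_0$. Draw $X$ from $P_y$ and $Y$ from $P_{0,1}$. The pair $(X-y_1,Y)$ satisfies the null and has the same residual moments as $(X,Y)$.

Let $\varrho$ be a smooth bounded function with bounded derivatives that equals $1/x$ for $x\ge1/100$. Here $v\ge1/48$. Apart from an event of probability smaller than any power of $n^{-1}$, the squared $t$-statistic of the null pair is $n(D-y_1)^2\varrho(\hat v)$. Denote the expectation of this last quantity by $\Xi(y)$. We construct a differential operator that nearly annihilates the expectation of every bounded function of the power sums, but does not annihilate $\Xi$.

Put $J=2d+2>k$ and $\gamma_j=b_j/\widehat P_y$. Since $Q$ has degree at most $k$,
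$$\gamma_0^J\,[x^J]\log\Big(1+\sum_{j\ge1}\gamma_jx^j/\gamma_0\Big)=0.$$
The left side is a polynomial in $\gamma_0,\dots,\gamma_J$. Substituting $\gamma_0\equiv1-\sum_{j=1}^{2kL}\eta_j(P_y)\gamma_j$ gives a relation
$$\sum_{\mathbf a}q_{\mathbf a}(y)\gamma^{\mathbf a}\equiv0$$
in $\gamma_1,\dots,\gamma_{2kL}$, with coefficients polynomial in $y$. Regard the left side as a formal polynomial in which $\gamma_j$ has weight $j$. Its part of weight $J$ is $[x^J]\log(1+\sum_{j\ge1}\gamma_jx^j)$, and all its other terms have larger weight. Define
$$\mathcal D=\sum_{\mathbf a}\frac{q_{\mathbf a}(y)}{(n)_{|\mathbf a|}}\,\partial_y^{\mathbf a}.$$
By Lemma 4(a), uniformly over $|f|\le1$ and $y$,
$$\mathcal D\,F(P_y)=O(n^{-L}).\tag{A.13}$$

To compute $\mathcal D\Xi$ at a fixed $y$, let $S$ be the vector of the first $k$ power sums of the $X$ sample. For $e=0,1,2$, set
$$f_e(S)=E\{(D-y_1)^e\varrho(\hat v)\mid S\}.$$
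On the relevant range $|S|\le Cn$, these are smooth functions of $(S_1/n,S_2/n)$, bounded together with their derivatives. Let $F_e$ and $\Lambda^e$ denote $F$ and $\Lambda_{P_y}$ for $f=f_e$. For $y'$ near $y$,
$$\Xi(y')=nF_2(P_{y'})-2n(y_1'-y_1)F_1(P_{y'})+n(y_1'-y_1)^2F_0(P_{y'}).$$
Leibniz's rule, (A.13) and Lemma 4(a) give
$$\mathcal D\Xi=\sum_{\mathbf a}q_{\mathbf a}\left\{\frac{-2n\,a_1\Lambda^1(\gamma^{\mathbf a}/\gamma_1)}{n-|\mathbf a|+1}+\frac{n\,a_1(a_1-1)\Lambda^0(\gamma^{\mathbf a}/\gamma_1^2)}{(n-|\mathbf a|+2)(n-|\mathbf a|+1)}\right\}+O(n^{1-L}),\tag{A.14}$$
where terms with a zero factor $a_1$ or $a_1-1$ are omitted.

For a monomial $\tau^{\mathbf i}$ of degree less than $2L$, Taylor's formula gives $\Lambda^e(\tau^{\mathbf i})=E\,\partial^{\mathbf i}f_e(S)+O(n^{-2L})$. The expectation is $O(n^{-|\mathbf i|})$, and it is zero if the monomial involves any of $\tau_3,\dots,\tau_k$. The arguments of $\Lambda^1$ and $\Lambda^0$ in (A.14) have weights at least $2d+1$ and $2d$, respectively. So only three monomials can contribute at order $n^{-d-1}$. Since $D-y_1\to0$ and $\hat v-v\to0$ in probability, uniformly in $y$,
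$$\Lambda^1(\tau_1\tau_2^d)=\frac{\varrho^{(d)}(v)+o(1)}{n^{d+1}},\qquad \Lambda^1(\tau_2^{d+1})=o(n^{-d-1}),\qquad \Lambda^0(\tau_2^d)=\frac{\varrho^{(d)}(v)+o(1)}{n^d}.$$
These statements hold with either choice of divisor in the sample variances.

Differentiate $\sum_{\mathbf a} q_{\mathbf a}\gamma^{\mathbf a}$ once and twice with respect to $\gamma_1$. As series in $\tau$, the results have lowest-weight parts $[x^{J-1}]e^{-Q}$ and $-[x^{J-2}]e^{-2Q}$. The coefficient of $\tau_1\tau_2^d$ in the first is $(-1)^{d+1}/d!$. The coefficient of $\tau_2^d$ in the second is $-(-2)^d/d!$. Since $\varrho^{(d)}(v)=(-1)^dd!\,v^{-d-1}$,
$$\mathcal D\Xi=(nv)^{-d-1}\{2-2^d+o(1)\}.\tag{A.15}$$
The constant $2-2^d$ is nonzero because $d\ge2$.

Let $\chi$ be a smooth probability density supported inside the cube, and let $\chi_n=n\mathcal D^\dagger\chi$, where $\mathcal D^\dagger$ is the formal adjoint. Every term of $\mathcal D$ has order at least one, so $\chi_n$ is uniformly bounded and integrates to zero. Adding $\pm c\chi_n$ to the uniform density on the cube, with $c$ small, gives two priors for $y$. Integrating by parts, (A.13) shows that the corresponding laws of $S$ differ by $O(n^{1-L})$ in total variation. By (A.15), the two prior means $\Xi^+$ and $\Xi^-$ of $\Xi$ differ by at least $c_1n^{-d}$.

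Generate $p$ independent null components from either prior. The two laws of $\hat\xi_n$ differ by $O(pn^{1-L})=o(1)$. Since $n(D-y_1)^2\varrho(\hat v)$ has bounded variance,
$$T_n=\Xi^\pm+O_P(p^{-1/2})=\Xi^\pm+o_P(n^{-d})$$
under the respective priors. The two events $\{|\hat\xi_n-\Xi^\pm|<c_1n^{-d}/2\}$ are disjoint. Under at least one prior, therefore, $|T_n-\hat\xi_n|\ge c_1n^{-d}/4$ with probability at least $1/2-o(1)$. The supremum over null distributions is at least this prior average. ∎

## References

Bally V, Caramellino L. Asymptotic development for the CLT in total variation distance. Bernoulli. 2016; 22:2442–2485.

Baraud Y. Non-asymptotic minimax rates of testing in signal detection. Bernoulli. 2002; 8:577–606.

Chen SX, Qin YL. A two-sample test for high-dimensional data with applications to gene-set testing. The Annals of Statistics. 2010; 38:808–835.

Davydov YA. Convergence of distributions generated by stationary stochastic processes. Theory of Probability and Its Applications. 1968; 13:691–696.

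Eagon JA, Northcott DG. Ideals defined by matrices and a certain complex associated with them. Proceedings of the Royal Society A. 1962; 269:188–204.

Eisenbud D. Commutative Algebra with a View Toward Algebraic Geometry. Springer; New York: 1995.

Feng L, Sun F. A note on high dimensional two sample mean test. 2015. arXiv:1502.05455.

Feng L, Zou C, Wang Z, Zhu L. Two-sample Behrens–Fisher problem for high-dimensional data. Statistica Sinica. 2015; 25:1297–1312.

Gregory KB, Carroll RJ, Baladandayuthapani V, Lahiri SN. A two-sample test for equality of means in high dimension. Journal of the American Statistical Association. 2015; 110:837–849.

Gruson L, Lazarsfeld R, Peskine C. On a theorem of Castelnuovo, and the equations defining space curves. Inventiones Mathematicae. 1983; 72:491–506.

Hoeffding W. Some incomplete and boundedly complete families of distributions. The Annals of Statistics. 1977; 5:278–291.

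Hu Z, Tong T, Genton MG. Diagonal likelihood ratio test for equality of mean vectors in high-dimensional data. Biometrics. 2019; 75:256–267.

Jirak M, Peer D. Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. 2027. arXiv:2612.50355.

Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields. 1999; 113:221–253.

Park J, Ayyala DN. A test for the mean vector in large dimension and small samples. Journal of Statistical Planning and Inference. 2013; 143:929–943.

Rubin DB. The Bayesian bootstrap. The Annals of Statistics. 1981; 9:130–134.

Srivastava MS, Katayama S, Kano Y. A two sample test in high dimensional data. Journal of Multivariate Analysis. 2013; 114:349–358.
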